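# A short proof of Prékopa's theorem on logarithmic concave measures

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** In stochastic programming one often has to minimize a convex function under a constraint of the form

$$\Phi(x)=P\{g_1(x)\ge\beta_1,\dots,g_m(x)\ge\beta_m\}\ge p, \tag{1.1}$$

where the $g_i$ are concave and the $\beta_i$ are random. To show that such a constraint defines a convex set, Prékopa [13] introduced the *logarithmic concave* measures. These are the probability measures $P$ on $R^n$ for which

$$P\{\lambda A+(1-\lambda)B\}\ge (P\{A\})^{\lambda}(P\{B\})^{1-\lambda}\qquad(0<\lambda<1) \tag{1.2}$$

whenever $A,B$ are convex.¹⁾ His main theorem, Theorem 2 below, establishes (1.2) for densities $\psi(Q(x))$, where $Q$ is convex and $\psi$ is non-increasing with $-\psi'$ logarithmic concave.²⁾ The purpose of this paper is to give a simpler proof of that theorem in its full generality.

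The only tool is the following fact about non-negative integrable functions on $R^d$:

$$f(x)g(y)\le h\Big(\frac{x+y}{2}\Big)^2\ \text{ for all }x,y\quad\Longrightarrow\quad \int f\int g\le\Big(\int h\Big)^2. \tag{1.3}$$

We prove it from scratch in Section 2. With an extra factor $4^d$ on the right, the conclusion is almost immediate. If it always holds with a factor $c$, one convolution shows that it always holds with the factor $\sqrt c$. Hence no factor is needed.

The statement (1.3) is well known. It is the midpoint case of the Prékopa–Leindler inequality [13], [9], [14] (see also [2]). In [13] it is obtained for $d=1$ by a combinatorial rearrangement and several approximations, and is then combined with Brunn's theorem. The shortest proofs known to us begin with a sharp result on the line. One applies the one-dimensional Brunn–Minkowski inequality to the level sets of normalized functions, as in Brascamp and Lieb [4]. Another matches the masses of $f$ and $g$ by a monotone map, following Henstock and Macbeath [8]. Both continue with the arithmetic-geometric mean inequality and an induction on the dimension (see the survey [7]). There are also stochastic and semigroup proofs, for example in [6], [12]. The recent treatments [5], [11] take the Brunn–Minkowski inequality as given.

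The present proof uses none of these ingredients. It has no sharp inequality as an input, not even on the line, and it treats all dimensions at once by affine substitutions and Fubini's theorem. The usual proofs give the Prékopa–Leindler inequality for every weight $\lambda$, whereas we prove only (1.3). This is enough to obtain (1.2) for every $\lambda$, because the sets are convex.

The closest earlier idea is due to K. Ball and is recorded in Barthe [1, Lemma 2]. One applies an inequality, with its best constant, to the integrands of convolutions, and finds that convolutions of extremizers are extremizers. A version covering the Prékopa–Leindler inequality is in [3, Section 7], and Lieb's doubling argument [10] is related. Removing a crude constant by taking roots is also familiar, from the tensor power trick. The step which we have not found in the literature is to convolve the triple $(f,g,h)$ with the *interchanged* triple $(g,f,h)$. Since $f*g=g*f$, this determines the best constant at once, without extremizers or Gaussian functions.

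Section 3 deduces the main theorem. Sections 4 and 5 briefly recall its known consequences.

---

¹⁾ Here $\lambda A+(1-\lambda)B=\{\lambda x+(1-\lambda)y\mid x\in A,\ y\in B\}$. Measurability is meant in the sense of Lebesgue, so convex sets are measurable.

²⁾ A function $w\ge0$ on a convex set is logarithmic concave if $w(\lambda x+(1-\lambda)y)\ge w(x)^\lambda w(y)^{1-\lambda}$ for all $x,y$ and $0<\lambda<1$. The sets $\{w>t\}$ are then convex, so $w$ is measurable.

---

**2. A self-improving integral inequality.** Integrals without limits are taken over the whole space.

**Theorem 1.** *Let $f,g,h:R^d\to[0,\infty)$ be integrable functions such that*

$$f(x)g(y)\le h\Big(\frac{x+y}{2}\Big)^2\qquad(x,y\in R^d). \tag{2.1}$$

*Then $\int f\int g\le(\int h)^2$.*

*Proof.* Call a triple $(f,g,h)$ *admissible* if it satisfies the hypotheses. We first check that

$$\int f\int g\le c\Big(\int h\Big)^2\quad\text{for every admissible triple} \tag{2.2}$$

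holds with $c=4^d$. We may suppose that $\int f$ and $\int g$ are positive. Take square roots in (2.1), integrate in one variable and take the supremum in the other. This gives

$$\sup\sqrt g\cdot\int\sqrt f\le 2^d\int h,\qquad \sup\sqrt f\cdot\int\sqrt g\le 2^d\int h .$$

Multiplying these proves the claim, because $\int f\le\sup\sqrt f\cdot\int\sqrt f$, and likewise for $g$.

Now let $c$ be the smallest constant for which (2.2) holds. Given an admissible triple and a point $s\in R^d$, put

$$F(x)=f(x)g(s-x),\qquad G(x)=g(x)f(s-x),\qquad H(x)=h(x)h(s-x).$$

Then $\int F=\int G=(f*g)(s)$ and $\int H=(h*h)(s)$. By Fubini's theorem these numbers are finite for almost every $s$. Using (2.1) twice, we get

$$F(x)G(y)=\big[f(x)g(y)\big]\big[f(s-y)g(s-x)\big]\le h\Big(\frac{x+y}2\Big)^2h\Big(s-\frac{x+y}2\Big)^2=H\Big(\frac{x+y}2\Big)^2 .$$

Thus $(F,G,H)$ is admissible for almost every $s$. Applying (2.2) to it and taking square roots, we obtain

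$$(f*g)(s)\le\sqrt c\,(h*h)(s).$$

Integration over $s$ gives

$$\int f\int g\le\sqrt c\,\Big(\int h\Big)^2 .$$

Since $c$ was the smallest constant, $c\le\sqrt c$. Hence $c\le1$. ∎

**3. The main theorem.** The following is Theorem 2 of [13], including the extension to infinite values of $Q$ noted there.

**Theorem 2.** *Let $a$ be a real number and let $Q:R^n\to[a,\infty]$ be convex. Let $\psi$ be a non-negative, non-increasing, differentiable function on $[a,\infty)$ such that $-\psi'$ is logarithmic concave. If $Q$ takes the value $\infty$, assume also that $\psi(\infty):=\lim_{z\to\infty}\psi(z)=0$. If $\psi(Q(x))$ is the density of a probability measure $P$, then* (1.2) *holds for all convex sets $A,B\subset R^n$ and all $0<\lambda<1$.*

*Remark 1.* When $Q$ is finite, $\psi(\infty)=0$ holds automatically, since the constant $\psi(\infty)$ is a lower bound for an integrable function on $R^n$.

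*Remark 2.* The number $a$ serves only to keep the values of $Q$ in the domain of $\psi$. If $\psi$ has the stated properties on the whole line, the proof needs no lower bound for $Q$.

*Remark 3.* Two routine steps below follow [13]: writing $P$ as an integral against $-\psi'$, and passing from midpoints to arbitrary $\lambda$ through dyadic fractions.

*Proof of Theorem 2.* Define a function on $R^{n+1}$ by

$$w(x,z)=-\psi'(z)\ \text{ if } z\ge Q(x),\qquad w(x,z)=0\ \text{ otherwise.}$$

It is logarithmic concave, because the set $\{(x,z)\mid z\ge Q(x)\}$ is convex. Since $\psi(\infty)=0$, we have³⁾

$$\int w(x,z)\,dz=\psi(Q(x)). \tag{3.1}$$

We may suppose that $P\{A\}$ and $P\{B\}$ are positive. We may also suppose that $A$ and $B$ are compact. Indeed, the measure of a convex set is the supremum of the measures of its compact subsets, and the convex hull of such a subset is again a compact subset.

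For $0\le t\le1$ put

$$C_t=tA+(1-t)B,\qquad w_t(x,z)=\mathbf 1_{C_t}(x)\,w(x,z).$$

By (3.1), $\int w_t=P\{C_t\}$. The convexity of $A$ and $B$ gives $\frac12C_s+\frac12C_t=C_{(s+t)/2}$, so the triple $(w_s,w_t,w_{(s+t)/2})$ satisfies (2.1) in $R^{n+1}$. By Theorem 1,

$$P\{C_s\}\,P\{C_t\}\le\big(P\{C_{(s+t)/2}\}\big)^2\qquad(0\le s,t\le1). \tag{3.2}$$

The inequality

$$P\{C_t\}\ge(P\{A\})^t(P\{B\})^{1-t} \tag{3.3}$$

is trivial for $t=0$ and $t=1$, and by (3.2) it passes from any two values of $t$ to their mean. Hence it holds for every dyadic fraction $t$ in $[0,1]$.

Let $t\to\lambda$ through such fractions. Every point of $C_t$ lies within distance $|t-\lambda|\operatorname{diam}(A\cup B)$ of $C_\lambda$. By (3.3), each $\varepsilon$-neighbourhood of $C_\lambda$ therefore has measure at least $(P\{A\})^\lambda(P\{B\})^{1-\lambda}$. As $\varepsilon\to0$ these neighbourhoods decrease to the compact set $C_\lambda$, and (1.2) follows. ∎

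---

³⁾ An everywhere differentiable function on a compact interval is the integral of its derivative whenever that derivative is integrable [15, Theorem 7.21]. For a monotone function it always is.

---

Theorems 3 and 4 of [13] follow in the same way as there.

**Theorem 3.** *Let $P$ be as in Theorem 2 and let $A\subset R^n$ be convex. Then $x\mapsto P\{A+x\}$ is logarithmic concave. In particular, so is the distribution function of $P$.*

*Proof.* Apply Theorem 2 to $A+x$ and $A+y$, noting that

$$\lambda(A+x)+(1-\lambda)(A+y)=A+\lambda x+(1-\lambda)y.$$

For the distribution function, take $A=(-\infty,0]^n$. ∎

**4. Examples.** By Remark 2, the proof covers every logarithmic concave probability density $f$: take $\psi(z)=e^{-z}$ and $Q=-\log f$. This includes the non-degenerate normal distributions, the Dirichlet distributions with all parameters at least $1$, and the uniform distributions on convex bodies.

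The last example returns Brunn's theorem, which was an ingredient of the proof in [13]. Let $A,B$ be bounded convex sets with volumes $\alpha^n,\beta^n$, where $\alpha,\beta>0$. Put $\sigma=\lambda\alpha+(1-\lambda)\beta$ and $\theta=\lambda\alpha/\sigma$. Then

$$\lambda A+(1-\lambda)B=\sigma\big[\theta\,\alpha^{-1}A+(1-\theta)\,\beta^{-1}B\big]. \tag{4.1}$$

The sets $\alpha^{-1}A$ and $\beta^{-1}B$ have volume $1$. Theorem 2, for the uniform distribution on a ball containing both, shows that the set in brackets has volume at least $1$. Hence the set (4.1) has volume at least $(\lambda\alpha+(1-\lambda)\beta)^n$.

**5. Application to probabilistic constraints.** We close with the conclusion drawn in [13] about (1.1). Suppose that the joint distribution of $\beta_1,\dots,\beta_m$ satisfies the hypotheses of Theorem 2, and that $g=(g_1,\dots,g_m):R^n\to R^m$ has concave components. The distribution function $D$ of the $\beta_i$ is non-decreasing in each variable, and it is logarithmic concave by Theorem 3. Since $\Phi(x)=D(g(x))$,

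$$\Phi(\lambda x+(1-\lambda)y)\ge D\big(\lambda g(x)+(1-\lambda)g(y)\big)\ge\Phi(x)^\lambda\,\Phi(y)^{1-\lambda}.$$

The points satisfying (1.1) therefore form a convex set.
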